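# A short proof of almost-sure convergence for the blockwise bootstrapped empirical process under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Bühlmann (1994) that the blockwise bootstrapped empirical process of a stationary strong-mixing sequence in $\mathbb R^p$ converges weakly, almost surely, to a Gaussian process. As in that theorem, the marginals are continuous and the block length satisfies $l\to\infty$ and $l=O(n^{1/2-\varepsilon})$ for some $\varepsilon>0$. Our mixing condition, $\alpha(i)=O(i^{-a})$ for some $a>p+4$, is weaker than the original one. A single strong law for functions of blocks yields both finite-dimensional convergence and tightness. No moment inequality of order above two for mixing sums is needed, and no coupling.

*Key words and phrases.* Blockwise bootstrap, chaining, empirical process, strong mixing, weak convergence.

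## 1. Introduction

For independent data, Bickel and Freedman (1981) proved that the bootstrap of Efron (1979) reproduces the limit law of the empirical process along almost every sample sequence. For dependent data, Künsch (1989) proposed resampling blocks of $l$ consecutive observations. Bühlmann (1994) proved the corresponding almost-sure theorem for stationary sequences in $\mathbb R^p$ with continuous marginals. He assumed that $l\to\infty$, that $l=O(n^{1/2-\varepsilon})$, and that the strong mixing coefficients satisfy

$$\sum_{i\ge0}(i+1)^{8p+7}\alpha^{1/2}(i)<\infty. \tag{1}$$

The related results known to us do not contain this theorem. Naik-Nimbalkar and Rajarshi (1994) treat $p=1$ and obtain almost-sure convergence for blocks of order below $n^{1/4}$. Peligrad (1998) treats $p=1$ under a much weaker mixing condition than ours, with block lengths of order below $n^{1/3}$ that are constant on dyadic ranges of $n$. Bühlmann (1995) and Radulović (1996) allow general classes of functions but assume $\beta$-mixing.

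The original proof consists of eleven lemmas, two of which refer to a technical report for details. It makes separate higher-moment calculations for three quantities: the bootstrap covariance, the bootstrap variances of small rectangles, and the increments of the bootstrap mean. These rely on the methods of Yokoyama (1980) and Sen (1974). Tightness then comes from an adaptation of the fluctuation inequality of Bickel and Wichura (1971).

Our starting point is that all three estimates concern averages of one kind. In each case a function of one block, bounded by $O(n^{1/2})$ and with absolute mean $O(1)$, is averaged over the observed blocks. Lemma 2 shows that these two bounds alone make the average converge at a polynomial rate, uniformly over enough functions for our purposes. Its proof applies the basic covariance inequality to a product of exponentials truncated at 1. The rest of the argument concerns sums of bounded independent variables. Besides elementary inequalities, we use only the Borel–Cantelli lemma, Lindeberg's theorem, Kolmogorov's continuity criterion and the portmanteau theorem.

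Several ingredients are borrowed. The splitting of a sum into residue classes appears in Hoeffding (1963), and the removal of weakly dependent factors from a product one at a time goes back to Volkonskii and Rozanov (1959). Exponential bounds with an additive mixing remainder are known; Rio (2017, Chapter 6) derives them by coupling, which the truncation replaces here. Bühlmann (1995) is closest in method, since he combines exponential inequalities with chaining in the $\beta$-mixing setting. We bound expected maxima in the standard way [Boucheron, Lugosi and Massart (2013), Section 2.5]. The use of Lindeberg's theorem follows Künsch (1989), and the use of monotonicity between grid points follows Billingsley (1968, Section 22). Both also occur in the original proof.

## 2. Preliminaries and result

Let $\{X_i\}_{i\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^p$. Write $\mathcal F_i^j=\sigma(X_r;\ i\le r\le j)$ and

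$$\alpha(m)=\sup\{|P[A\cap A']-P[A]P[A']|;\ A\in\mathcal F_{-\infty}^0,\ A'\in\mathcal F_m^\infty\},\qquad m\ge0.$$

Suppose that the marginal distribution functions $F^{(1)},\dots,F^{(p)}$ are continuous. Put $\mathbf F(x)=(F^{(1)}(x^{(1)}),\dots,F^{(p)}(x^{(p)}))$ and $Y_i=\mathbf F(X_i)$. Then $Y_i$ lies in $T=[0,1]^p$ and has uniform coordinates. Let $G$ be its distribution function, and let $G_n$ be the empirical distribution function of $Y_1,\dots,Y_n$.

Vectors are ordered coordinatewise, $|t|$ is the maximum norm of a vector, and $\|\cdot\|$ is the supremum norm of a function on $T$. The symbol $\Rightarrow$ means weak convergence in the space $D(T)$ of Bickel and Wichura (1971) with the Skorohod $J_1$-topology. Let $W$ be the centered Gaussian process on $T$ with continuous paths and covariance

$$\Gamma(s,t)=\sum_{i\in\mathbb Z}\operatorname{Cov}\big(1_{[Y_0\le s]},1_{[Y_i\le t]}\big).$$

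Its existence is checked after Lemma 1.

Given the block length $l=l(n)$, put $N=n-l+1$ and $k=\lfloor n/l\rfloor$. The observed blocks are $B_i=(Y_{i+1},\dots,Y_{i+l})$, $0\le i<N$. For $t\in T$ define two functions of a block $b=(y_1,\dots,y_l)$:

$$g_t(b)=l^{-1}\sum_{j=1}^l1_{[y_j\le t]},\qquad u_t(b)=l^{1/2}\,[g_t(b)-G(t)].$$

Under the resampling law $P^*$, the data are fixed and $S_1,\dots,S_k$ are independent and uniform on $\{0,\dots,N-1\}$. For a function $h$ on $T^l$ we abbreviate

$$Eh=E[h(B_0)],\qquad E^*h=E^*[h(B_{S_1})]=N^{-1}\sum_{i=0}^{N-1}h(B_i).$$

The resampled blocks have empirical distribution function $G_n^*(t)=k^{-1}\sum_{i=1}^kg_t(B_{S_i})$, with mean $\mu_n^*(t)=E^*g_t$. The process to be studied is

$$W_n^*(t)=(kl)^{1/2}[G_n^*(t)-\mu_n^*(t)]=\sum_{i=1}^kk^{-1/2}\,[u_t(B_{S_i})-E^*u_t]. \tag{2}$$

For $n=kl$ this is Bühlmann's definition.

**THEOREM 1.** *Suppose that the stationary sequence $\{X_i\}$ has continuous marginals and that $\alpha(i)=O(i^{-a})$ for some $a>p+4$. If $l\to\infty$ and $l=O(n^{1/2-\varepsilon})$ for some $\varepsilon>0$, then, for almost every data sequence, $W_n^*\Rightarrow W$ under $P^*$.*

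Condition (1) implies $\alpha(i)=O(i^{-16p-14})$, so this contains Theorem 1 of Bühlmann (1994).

**COROLLARY 1.** *With the same assumptions, $n^{1/2}(G_n^*-G_n)\Rightarrow W$ almost surely.*

PROOF. Each observation lies in at most $l$ blocks, so its weight in $\mu_n^*$ is at most $1/N$. The weights sum to 1, whence $\|\mu_n^*-G_n\|\le n(1/N-1/n)=o(n^{-1/2})$. Since $kl/n\to1$, the claim follows from Theorem 1. □

REMARK. If a shortened last block is added to bring the resample to size $n$, the process becomes $(kl/n)^{1/2}W_n^*$ plus a term of norm at most $ln^{-1/2}$. The limit is therefore the same.

The result also transfers to the untransformed data. Almost surely, no coordinate of any $Y_i$ equals one of the countably many levels at which the corresponding $F^{(j)}$ is flat. Then $X_i\le x$ if and only if $Y_i\le\mathbf F(x)$, so the bootstrapped process of the $X_i$ is $W_n^*\circ\mathbf F$. We shall prove convergence for all bounded functionals that are Lipschitz in $\|\cdot\|$. Composition with $\mathbf F$ does not increase supremum distances, so this process converges to $W\circ\mathbf F$.

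## 3. Finite-dimensional convergence

The assumptions of Theorem 1 are in force from now on. Since $a>p+4$, we can fix $\gamma\in(0,\varepsilon/3]$ so small that

$$a(1/2-3\gamma)>p(1/2+\gamma)+2. \tag{3}$$

In particular $\gamma<1/6$. Put $\delta=n^{-\gamma}$. Then $l=O(\delta^3n^{1/2})$, and each summand in (2) is bounded in absolute value by

$$(l/k)^{1/2}=O(\delta^3). \tag{4}$$

The letter $C$ denotes nonrandom constants, which do not depend on $n$ or on the points and grid levels considered. We shall twice use the following consequence of the inequality $e^z\le1+z+z^2$ for $|z|\le1$:

$$Ee^Z\le\exp(EZ^2)\qquad\text{if } EZ=0\text{ and }|Z|\le1. \tag{5}$$

The first lemma collects standard covariance bounds.

**LEMMA 1.** (a) *Let $\zeta$ be $\mathcal F_{-\infty}^j$-measurable and $\eta$ be $\mathcal F_{j+m}^\infty$-measurable, with values in intervals of lengths $c$ and $d$. Then $|\operatorname{Cov}(\zeta,\eta)|\le cd\,\alpha(m)$.*

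(b) *For all $s,t\in T$,*

$$E[u_su_t]\to\Gamma(s,t),\qquad E(u_t-u_s)^2\le C|t-s|^{1/2},\qquad Eu_t^2\le C.$$

PROOF. (a) We have $\operatorname{Cov}(\zeta,\eta)=\iint\operatorname{Cov}(1_{[\zeta>x]},1_{[\eta>y]})\,dx\,dy$, where the integral is over the two intervals. The integrand is at most $\alpha(m)$ in absolute value.

(b) By stationarity,

$$E[u_su_t]=\sum_{|i|<l}(1-|i|/l)\operatorname{Cov}(1_{[Y_0\le s]},1_{[Y_i\le t]}).$$

This tends to $\Gamma(s,t)$ by (a) and dominated convergence. Next put $f_i=1_{[Y_i\le t]}-1_{[Y_i\le s]}$. It vanishes unless some coordinate of $Y_i$ lies between the corresponding coordinates of $s$ and $t$. Hence

$$E|g_t-g_s|\le E|f_0|=Ef_0^2\le p|t-s|. \tag{6}$$

By Cauchy–Schwarz and (a),

$$|\operatorname{Cov}(f_0,f_i)|\le\min\{p|t-s|,\,4\alpha(|i|)\}\le2\{p|t-s|\,\alpha(|i|)\}^{1/2}.$$

Summing over $i$ gives the second claim, because $a>2$. The third follows by taking $s=(1,\dots,1)$, for which $u_s=0$. □

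Thus $\Gamma$ is a covariance function, and a centered Gaussian process with this covariance satisfies $E|W(t)-W(s)|^{4p+4}\le C|t-s|^{p+1}$. The last exponent exceeds $p$, so Kolmogorov's criterion provides a continuous version.

The next lemma is the only other place where mixing is used.

**LEMMA 2.** *Let $K>0$. For each $n$, let $\mathcal H_n$ be a nonrandom set of $O(n^{p(1/2+\gamma)})$ measurable functions on $T^l$, each satisfying*

$$|h|\le Kn^{1/2},\qquad E|h|\le K.$$

*Then almost surely, for all large $n$,*

$$\max_{h\in\mathcal H_n}|E^*h-Eh|\le4K\delta.$$

PROOF. By scaling we may take $K=1/2$. Fix $h$ with $h$ or $-h$ in $\mathcal H_n$, and put $Z_i=h(B_i)-Eh$. Then $|Z_i|\le n^{1/2}$ and $E|Z_i|\le1$, so $EZ_i^2\le n^{1/2}$. Define

$$\lambda=\delta n^{-1/2},\qquad \xi_i=\exp\{\lambda(Z_i-\delta)\}.$$

We have $0<\xi_i\le e$, and (5) gives $E\xi_i\le\exp(\lambda^2n^{1/2}-\lambda\delta)=1$.

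Let $q=\lceil\delta^3n^{1/2}\rceil$ and $m=l+q$, so that $m=O(\delta^3n^{1/2})$. Let $M\ge0$ be a function of the $\xi_j$ with $j\le i-m$. Considering $M<1$ and $M\ge1$ separately, we see that

$$\min(1,M\xi_i)\le\min(1,M)+M1_{[M<1]}(\xi_i-1).$$

The factor $M1_{[M<1]}$ lies in $[0,1]$ and is $\mathcal F_{-\infty}^{i-q}$-measurable, while $\xi_i$ is $\mathcal F_i^\infty$-measurable. Lemma 1(a) and $E\xi_i\le1$ therefore give

$$E\min(1,M\xi_i)\le E\min(1,M)+e\,\alpha(q). \tag{7}$$

Split $\{0,\dots,N-1\}$ into its residue classes modulo $m$. For a class $I$ and $x>0$, start from $M=e^{-x}$ and apply (7) to the elements of $I$ in increasing order. This yields

$$P\Big[\prod_{i\in I}\xi_i\ge e^x\Big]\le E\min\Big(1,e^{-x}\prod_{i\in I}\xi_i\Big)\le e^{-x}+e\,|I|\,\alpha(q). \tag{8}$$

If $E^*h-Eh>2\delta$, the product of all $N$ factors $\xi_i$ exceeds $e^{\lambda\delta N}$. For some class, the event in (8) then occurs with $x=\lambda\delta N/m$. This $x$ is at least $n^\gamma/C$ for large $n$. Hence, uniformly in $h$,

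$$P[E^*h-Eh>2\delta]\le m\,e^{-n^\gamma/C}+e\,n\,\alpha(q)=O\big(n^{1-a(1/2-3\gamma)}\big).$$

By (3), this bound is summable in $n$ even after multiplication by $2|\mathcal H_n|$. The Borel–Cantelli lemma completes the proof. □

Let $T_j=T\cap2^{-j}\mathbb Z^p$ be the dyadic grid of level $j\ge0$.

**LEMMA 3.** *Almost surely, for every $r$, the $P^*$-law of $(W_n^*(t))_{t\in T_r}$ converges weakly to the law of $(W(t))_{t\in T_r}$.*

PROOF. There are countably many $r$, so we may fix one. The functions $u_t$ and $u_su_t$, for $s,t\in T_r$, are bounded by $l=O(n^{1/2})$. Their absolute means are bounded, by Lemma 1(b) and Cauchy–Schwarz. Since $Eu_t=0$, Lemmas 2 and 1(b) give, almost surely,

$$\operatorname{Cov}^*(W_n^*(s),W_n^*(t))=E^*[u_su_t]-E^*u_s\,E^*u_t\to\Gamma(s,t).$$

By (2) and (4), the vector in question is a sum of $P^*$-independent centered vectors whose norms tend to zero uniformly. By Lindeberg's theorem, such a sum is asymptotically normal whenever its covariance matrix converges, with the limiting matrix (possibly singular) as covariance. □

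## 4. Tightness

We prove tightness in the form of approximation by step functions on a fixed grid. Define $J=J(n)$ by $2^{J-1}<n^{1/2+\gamma}\le2^J$. For $j\ge1$ put

$$\mathcal N_j=\{(s,t)\in T_j^2;\ |t-s|\le2^{-j}\},\qquad \Delta_j=\max_{(s,t)\in\mathcal N_j}|W_n^*(t)-W_n^*(s)|.$$

The set $\mathcal N_j$ is symmetric and has at most $C2^{jp}$ elements.

**LEMMA 4.** *Almost surely, for all large $n$,*

$$n^{1/2}|\mu_n^*(t)-\mu_n^*(s)|\le C\delta\qquad\text{for all }(s,t)\in\mathcal N_J, \tag{9}$$

$$E^*\Delta_j\le Cj\,2^{-\gamma j/2}\qquad\text{for all }1\le j\le J. \tag{10}$$

PROOF. Let $\mathcal H_n$ consist of the functions

$$n^{1/2}(g_t-g_s),\quad(s,t)\in\mathcal N_J,\qquad\text{and}\qquad(u_t-u_s)^2,\quad(s,t)\in\mathcal N_j,\ 1\le j\le J.$$

There are $O(2^{Jp})=O(n^{p(1/2+\gamma)})$ of them. Those of the first kind are bounded by $n^{1/2}$ and, by (6), have absolute mean at most $pn^{1/2}2^{-J}\le p\delta$. Those of the second kind are bounded by $4l$ and, by Lemma 1(b), have mean at most $C2^{-j/2}$. So Lemma 2 applies. Almost surely, for all large $n$, it gives both (9) and

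$$\operatorname{Var}^*(W_n^*(t)-W_n^*(s))\le E^*(u_t-u_s)^2\le C(2^{-j/2}+\delta)$$

for all $(s,t)\in\mathcal N_j$ and $1\le j\le J$.

Put $\theta=2^{\gamma j/2}$. Since $2^j\le2n$, we have $\theta^2\le2/\delta$. By (2) and (4), $\theta[W_n^*(t)-W_n^*(s)]$ is a sum of independent centered terms of size $O(\delta^{5/2})$, uniformly in $j\le J$. For large $n$ we may therefore apply (5) to each term, obtaining

$$E^*\exp\{\theta[W_n^*(t)-W_n^*(s)]\}\le\exp\{C\theta^2(2^{-j/2}+\delta)\}\le C,\qquad(s,t)\in\mathcal N_j.$$

Jensen's inequality and the symmetry of $\mathcal N_j$ now give

$$\exp(\theta E^*\Delta_j)\le E^*\exp(\theta\Delta_j)\le C|\mathcal N_j|\le C2^{jp}.$$

Taking logarithms proves (10). □

Let $\pi_jt$ be the point of $T_j$ obtained by rounding each coordinate of $t$ down.

**LEMMA 5.** *Almost surely, $\displaystyle\lim_{r\to\infty}\limsup_{n\to\infty}E^*\|W_n^*-W_n^*\circ\pi_r\|=0$.*

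PROOF. Take $n$ so large that (9) and (10) hold and $J>r$. For $t\in T$, let $s=\pi_Jt$, and let $s'\in T_J$ be obtained by rounding up instead. Then $s\le t\le s'$ and $(s,s')\in\mathcal N_J$. Both $G_n^*$ and $\mu_n^*$ are nondecreasing, so (9) implies

$$W_n^*(s)-C\delta\le W_n^*(t)\le W_n^*(s')+C\delta.$$

Hence $|W_n^*(t)-W_n^*(\pi_Jt)|\le\Delta_J+C\delta$. Also $(\pi_{j-1}t,\pi_jt)\in\mathcal N_j$ for every $j\ge1$. Telescoping gives

$$\|W_n^*-W_n^*\circ\pi_r\|\le2\sum_{j=r+1}^J\Delta_j+C\delta.$$

By (10), the upper limit in $n$ of the $P^*$-expectation is at most $C\sum_{j>r}j2^{-\gamma j/2}$. This tends to zero as $r\to\infty$. □

PROOF OF THEOREM 1. Fix a data sequence for which the conclusions of Lemmas 3 and 5 hold. Let $f$ be a bounded function on $D(T)$ with $|f(x)-f(y)|\le\|x-y\|$. The expectations below are well defined, since $W_n^*$ takes finitely many values under $P^*$ and $W$ has continuous paths. We have

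$$
\begin{aligned}
|E^*f(W_n^*)-Ef(W)|\le{}&E^*\|W_n^*-W_n^*\circ\pi_r\|\\
&+|E^*f(W_n^*\circ\pi_r)-Ef(W\circ\pi_r)|\\
&+|Ef(W\circ\pi_r)-Ef(W)|.
\end{aligned}
$$

Let $n\to\infty$ and then $r\to\infty$. The first term vanishes by Lemma 5. The second vanishes by Lemma 3, because $f(x\circ\pi_r)$ is a bounded continuous function of $(x(t))_{t\in T_r}$. The third vanishes by the continuity of $W$ and bounded convergence. Thus $E^*f(W_n^*)\to Ef(W)$.

The Skorohod distance is at most the supremum distance. After scaling, the convergence therefore holds for every bounded function that is Lipschitz for the Skorohod distance. By the portmanteau theorem, this is equivalent to $W_n^*\Rightarrow W$. □

## References

BICKEL, P. J. and FREEDMAN, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* **9** 1196–1217.

BICKEL, P. J. and WICHURA, M. J. (1971). Convergence criteria for multiparameter stochastic processes and some applications. *Ann. Math. Statist.* **42** 1656–1670.

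BILLINGSLEY, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

BÜHLMANN, P. (1994). Blockwise bootstrapped empirical process for stationary sequences. *Ann. Statist.* **22** 995–1012.

BÜHLMANN, P. (1995). The blockwise bootstrap for general empirical processes of stationary sequences. *Stochastic Process. Appl.* **58** 247–265.

EFRON, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* **7** 1–26.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

KÜNSCH, H. R. (1989). The jackknife and the bootstrap for general stationary observations. *Ann. Statist.* **17** 1217–1241.

NAIK-NIMBALKAR, U. V. and RAJARSHI, M. B. (1994). Validity of blockwise bootstrap for empirical processes with stationary observations. *Ann. Statist.* **22** 980–994.

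PELIGRAD, M. (1998). On the blockwise bootstrap for empirical processes for stationary sequences. *Ann. Probab.* **26** 877–901.

RADULOVIĆ, D. (1996). The bootstrap for empirical processes based on stationary observations. *Stochastic Process. Appl.* **65** 259–279.

RIO, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

SEN, P. K. (1974). Weak convergence of multidimensional empirical processes for stationary $\phi$-mixing processes. *Ann. Probab.* **2** 147–154.

VOLKONSKII, V. A. and ROZANOV, YU. A. (1959). Some limit theorems for random functions. I. *Theory Probab. Appl.* **4** 178–197.

YOKOYAMA, R. (1980). Moment bounds for stationary mixing sequences. *Z. Wahrsch. Verw. Gebiete* **52** 45–57.
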